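\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\OO{\mathrm{O}}
\def\OPT{\mathrm{OPT}}
\def\STAT{\mathrm{STAT}}
\def\KL{\mathrm{KL}}

\begin{document}

\begin{frontmatter}
\title{A Tight Trade-off between Competitive Ratio and Regret for Two-Level Edge Service Hosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the competitive ratio of an edge hosting policy limits its regret. Suppose that the service is hosted entirely or not at all, and that the rent $c$, the maximum number of requests per slot $\kappa$, and the fetch cost $M$ satisfy $c<\kappa\le M$. We determine the optimal competitive ratio $\sigma^\star$ of randomized horizon-free policies against an oblivious adversary; it equals $2\kappa/(\kappa+c)+\OO(1/M)$. Every such policy that attains $\sigma^\star$ with no additive term has linear regret, even under i.i.d.\ arrivals. More generally, among such policies with ratio $\sigma^\star+\varepsilon$ and additive term $B$, the best adversarial regret is of order
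\[
\min\Big\{T,\sqrt{MT\log\big(e+\sqrt{MT}/(\varepsilon T+B)\big)}\Big\}
\]
at every horizon $T$ above a constant multiple of $M$, with constants depending only on $c$ and $\kappa$. For any number of hosting levels, we also show that regret polylogarithmic in $M$ at long horizons, under i.i.d.\ arrivals with a unique and nonzero best level, requires a ratio of $M/\mathrm{polylog}(M)$ when no additive term is allowed.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A provider of a latency-sensitive service can shorten its response times by renting a server at the network edge. It pays rent while the service is hosted there, a fetch cost whenever the service is downloaded, and a service cost for requests that go to the cloud. The \emph{service hosting problem} is to decide when to host without knowing future requests.

Hosting policies are judged by two metrics. The \emph{competitive ratio} compares a policy multiplicatively with the best offline schedule. The \emph{regret} compares it additively with the best static decision. Prakash, Karamchandani and Moharir \cite{PKM} evaluate three policies under both. Retro-Renting (RR) has a ratio that stays bounded as the fetch cost $M$ grows, but its regret is linear in the horizon $T$. Follow the Perturbed Leader (FTPL) and its waiting variant W-FTPL have adversarial regret $\OO(\sqrt T)$, but their ratio bounds grow linearly with $M$. For W-FTPL, \cite{PKM} also gives a stochastic regret bound that is polylogarithmic in $M$.

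These results concern particular policies. We ask how much of the conflict between the two metrics is inherent in the problem.

\subsection{Our Contributions}

Our main results concern two hosting levels, randomized policies that do not know $T$, and an oblivious adversary. We assume $c<\kappa\le M$, where $c$ is the rent and $\kappa$ bounds the requests in a slot.

We first determine the optimal competitive ratio $\sigma^\star$ (Theorem~\ref{thm:ratio}). All policies that attain it with no additive term have the same hosting probabilities on sequences with values in $\{0,\kappa\}$, and all of them have linear regret.

We then determine the best adversarial regret compatible with each attainable competitive guarantee, up to factors depending on $c$ and $\kappa$, for $T$ above a constant multiple of $M$ (Theorem~\ref{thm:tradeoff}). For fixed $M$ and growing $T$, the answer is $\Theta(T)$ at ratio $\sigma^\star$ with no additive term, $\Theta(\sqrt{T\log T})$ at ratio $\sigma^\star$ with a positive additive constant, and $\Theta(\sqrt T)$ at any larger ratio.

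Two further results allow partial hosting. For any fixed set of levels and large $M$, one policy has ratio at most $2$ and adversarial regret $\OO(\sqrt{MT})$ (Corollary~\ref{cor:levels}). Under i.i.d.\ arrivals with a unique and nonzero best level, a ratio $\sigma=o(M)$ forces regret $\Omega(M/\sigma)$ at long horizons (Theorem~\ref{thm:stoch}).

\subsection{Related work}

RR was introduced in \cite{RR}. Its extension to one partial level has ratio $4+\OO(1/M)$ when at most one request arrives per slot \cite{partial}. The ratio lower bounds in \cite{partial} apply to deterministic policies. For convex costs on a line that are revealed before each decision, the optimal randomized ratio is $2$ \cite{bansal,AQ}.

Andrew et al.\ \cite{andrew} prove that the two metrics are incompatible in smoothed online convex optimization, partly because they are defined there with different lookahead. Here both use the same cost. Daniely and Mansour \cite{DM} show that an algorithm for a metrical task system can be given regret $\OO(\sqrt{T\log T})$ while keeping its ratio up to an additive constant. Their lower bound concerns regret on all subintervals and does not involve the ratio. We show that, in the hosting model, the competitive requirement alone makes the logarithm necessary. Harada, Kawase and Sumita \cite{HKS} prove a trade-off for TCP acknowledgment in which ratio exactly $2$ forces regret linear in the optimal cost. Their ratio constraint holds for every realization of the random bits, whereas ours holds only in expectation.

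In prediction with experts, staying within a constant of a fixed online baseline is known to cost a factor $\sqrt{\log T}$ in regret \cite{EKMW,KP}. This does not settle our question, because our constraint involves a multiple of the offline optimum. Our main step is to show that, on sequences with values in $\{0,\kappa\}$, this multiple is within $3M$ of the cost of one online policy, and that no policy gains on it by more than $M$ in expectation under a certain Markov arrival process.

We borrow several ideas. Viewing a predictor as a martingale goes back to Cover \cite{cover}. Randomizing according to a difference of work functions is standard for two-state task systems \cite{BB}. The clipped running sum below and the decomposition into layers appear in generator scheduling \cite{CHASE}. Our upper bound follows the combining approach of \cite{KP,DM}, using a multiplicative update in the style of \cite{SNL}.

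\section{System Setup}

We use the model of \cite{PKM}.

\emph{Decisions and costs}: There are $K$ hosting levels $0=\alpha_1<\dots<\alpha_K=1$. In slot $t$, a policy chooses a level $\rho_t$, and then $r_t\in[0,\kappa]$ requests arrive, where $\kappa\ge1$. The cost of the slot is
\[
c\rho_t+g(\rho_t)r_t+M(\rho_t-\rho_{t-1})^+,\qquad \rho_0=0.
\]
Here $c>0$, and $g$ is strictly decreasing with $g(0)=1$ and $g(1)=0$. Let $R_T=\sum_{t\le T}r_t$. Let $\mathcal C^{\mathcal P}(T,r)$ be the expected total cost of policy $\mathcal P$ on a sequence $r$ fixed in advance. Policies may randomize, and they do not know $T$ unless we call them \emph{horizon-aware}.

\emph{Performance metrics}: Let $\OPT(T,r)$ be the least cost of an offline schedule, and let $\STAT(T,r)=\min_i\{c\alpha_iT+g(\alpha_i)R_T+M\alpha_i\}$. The adversarial regret and the competitive ratio are\footnote{The all-zero sequence is also excluded from the regret in \cite{PKM}. This changes $\mathcal R_A$ by at most $\kappa$, as one sees by adding requests in the last slot.}
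\[
\mathcal R_A^{\mathcal P}(T)=\sup_r\big(\mathcal C^{\mathcal P}(T,r)-\STAT(T,r)\big),\qquad
\sigma_A^{\mathcal P}(T)=\sup_{r:R_T\ge1}\frac{\mathcal C^{\mathcal P}(T,r)}{\OPT(T,r)}.
\]
A policy is \emph{$(\sigma,B)$-competitive} if $\mathcal C^{\mathcal P}(T,r)\le\sigma\OPT(T,r)+B$ for all $T$ and all $r$ with $R_T\ge1$. For a horizon-aware policy this is required only at its own horizon. The case $B=0$ is the notion used in \cite{PKM}.

For i.i.d.\ arrivals with mean $\mu$, let $\mu_i=c\alpha_i+g(\alpha_i)\mu$. The stochastic regret is
\[
\mathcal R_S^{\mathcal P}(T)=\E_r[\mathcal C^{\mathcal P}(T,r)]-\min_i\{\mu_iT+M\alpha_i\}.
\]

The following assumption is in force except in Corollary~\ref{cor:levels} and Theorem~\ref{thm:stoch}(a).

\begin{assumption}\label{as:main}
$K=2$ and $c<\kappa\le M$.
\end{assumption}

With two levels and $c\ge\kappa$, never hosting is optimal. The condition $M\ge\kappa$ says that a fetch costs at least as much as forwarding one slot's requests.

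\emph{Fractional policies}: A fractional policy chooses $x_t\in[0,1]$ as a function of $r_1,\dots,r_{t-1}$, with $x_0=0$, and pays
\[
C_T=\sum_{t\le T}\big(cx_t+r_t(1-x_t)+M(x_t-x_{t-1})^+\big).
\]
A sequence is \emph{binary} if each slot is either \emph{idle} ($r_t=0$) or \emph{busy} ($r_t=\kappa$). The next lemma lets us work with fractional policies on binary sequences.

\begin{lemma}\label{lem:reduce}
\begin{enumerate}[(a)]
\item The hosting probabilities of any policy $\mathcal P$ form a fractional policy with $C_T\le\mathcal C^{\mathcal P}(T,r)$.
\item Any fractional policy on binary sequences can be turned into a randomized policy on all sequences. Each bound $C_T\le\sigma\OPT+B$ or $C_T\le\STAT+B'$ that holds on all binary sequences of length $T$ then holds, in expectation, on all sequences of length $T$.
\end{enumerate}
\end{lemma}

\emph{The offline optimum}: Starting from $w_0=0$, define a clipped running sum and its \emph{overflow} by
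\begin{equation}\label{eq:w}
w_t=\min\{M,(w_{t-1}+r_t-c)^+\},\qquad o_t=(w_{t-1}+r_t-c-M)^+.
\end{equation}

\begin{lemma}\label{lem:opt}
$\OPT(T,r)=R_T-\sum_{t\le T}o_t$, and $(c/\kappa)R_T\le\OPT(T,r)\le R_T$.
\end{lemma}

Both lemmas are proved in the Appendix.

\emph{Notations}: Let $a=\kappa-c$, $m=\min\{a,c\}$ and $n_0=\lceil M/c\rceil$. We write $\OPT_T$ for $\OPT(T,r)$. For a binary sequence, $y_t=r_t/\kappa$ and $y_0=0$. A busy slot moves $w$ to $w^\uparrow=\min\{M,w+a\}$ with overflow $o(w)=(w+a-M)^+$. An idle slot moves it to $w^\downarrow=(w-c)^+$. Unless stated otherwise, asymptotic notation hides factors depending only on $c$ and $\kappa$.

\section{Policies}\label{sec:policies}

\emph{Work-function policy (WF)}: Let $\Prob$ be the law of the binary Markov arrivals given by
\begin{equation}\label{eq:P}
\Prob(y_t=1\mid y_1,\dots,y_{t-1})=\frac{c+My_{t-1}}{M+\kappa}.
\end{equation}
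This law is only a tool for defining the policy and proving lower bounds. Under it, $(w_t,y_t)$ is a Markov chain on $[0,M]\times\{0,1\}$. From any state, $n_0$ idle slots lead to $(0,0)$, and this has probability at least $(a/(M+\kappa))^{n_0}$. By Doeblin's condition, the chain converges geometrically in total variation, uniformly in its initial state, to a unique stationary law.

Let $\gamma$ be the stationary mean of $o_t$, and define
\begin{align}
V(w,y)&=\sum_{t\ge1}\big(\E[o_t\mid w_0=w,y_0=y]-\gamma\big),\nonumber\\
q(w)&=\frac{o(w)+V(w^\uparrow,1)-V(w^\downarrow,0)}{M+\kappa},\nonumber\\
\sigma^\star&=\frac{c}{c-\gamma},\qquad F(w)=\sigma^\star\big(q(w)-q(0)\big).\label{eq:sigma}
\end{align}
WF plays $x_t^\star=F(w_{t-1})$. Lemmas~\ref{lem:gamma} and~\ref{lem:F} show that $\gamma<c$ and $0\le F\le1$.

\emph{Budgeted mixture (BM)}: This policy has parameters $\varepsilon,B\ge0$. It mixes WF with online gradient descent \cite{zink}, which plays $x_1^\circ=0$ and
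\[
x^\circ_{t+1}=\min\big\{1,(x^\circ_t+\eta_t(r_t-c))^+\big\},\qquad \eta_t=\frac1{M+\sqrt{Mt}}.
\]
Let $A_t$ and $A_t^\circ$ be the cumulative fractional costs of $x^\star$ and $x^\circ$. Let $f_t=(A_t-A_{t-1})-(A^\circ_t-A^\circ_{t-1})$. For $k\ge0$, set
\begin{gather*}
H_k=5M\,2^k,\qquad s_k=\sqrt{MH_k},\qquad b_k=\tfrac18\min\{s_k,\ \varepsilon H_k+B^2/s_k\},\\
\Lambda_k=\log(s_k/b_k),\qquad\lambda_k=\sqrt{\Lambda_k}/s_k,
\end{gather*}
with $\Lambda_k=\lambda_k=\infty$ if $b_k=0$. \emph{Epoch} $k$ consists of the slots with $H_k\le A_{t-1}<2H_k$. It is \emph{active} if $\lambda_k\le1/(10M)$. The number $b_k$ is the amount that BM may lose relative to WF in epoch $k$. Algorithm~\ref{alg:BM} gives the policy.

\begin{algorithm}[ht]
\caption{Budgeted mixture (BM)}\label{alg:BM}
\KwIn{$c,\kappa,M,\varepsilon,B$}
\For{$t=1,2,\dots$}{
\uIf{$t$ is in no active epoch}{$u_t=0$}
\uElseIf{$t$ is the first slot of its epoch $k$}{$u_t=\lambda_kb_k/2$}
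\Else{$u_t=\min\big\{1,\ u_{t-1}\big(1+\lambda_k(f_{t-1}-2M\lambda_kf_{t-1}^+)\big)\big\}$}
play $x_t=(1-u_t)x_t^\star+u_tx_t^\circ$
}
\end{algorithm}

WF and BM are extended to all sequences by Lemma~\ref{lem:reduce}(b).

\emph{Threshold policy (TH)}: This deterministic policy has a parameter $h\in[\kappa,M]$ and tracks $S_t=R_t-ct$. When not hosting, it fetches after a slot with $S_t\ge h$. When hosting, it evicts after a slot with $S_t\le0$. Like W-FTPL, it waits for evidence before its first fetch.

\section{Main Results and Discussion}

\subsection{Competitive Ratio Analysis}

We begin with the best ratio and the policies that attain it.

\begin{theorem}[Optimal Ratio]\label{thm:ratio}
Under Assumption~\ref{as:main}, the following hold for $\sigma^\star$ as in \eqref{eq:sigma}.
\begin{enumerate}[(a)]
\item WF is $(\sigma^\star,0)$-competitive, and
\[
\frac{2\kappa}{\kappa+c}\le\sigma^\star\le\frac{2\kappa}{\kappa+c}+\frac{2(\kappa-c)}M.
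\]
If $\kappa=2c$ and $M/c$ is an integer, then $\sigma^\star=(4M+2c)/(3M+c)$.
\item No policy is $(\sigma,B)$-competitive with $\sigma<\sigma^\star$ and $B<\infty$.
\item Let $\mathcal P$ be $(\sigma^\star,0)$-competitive. On every binary sequence, $\mathcal P$ has the same hosting probabilities as WF, and
\[
\mathcal C^{\mathcal P}(T,r)\ge\sigma^\star\OPT(T,r)-3M.
\]
For i.i.d.\ binary arrivals with any mean $\mu\in(0,\kappa)$, we have $\liminf_{T}\mathcal R_S^{\mathcal P}(T)/T>0$.
\end{enumerate}
\end{theorem}

Thus an optimally competitive policy pays its worst-case ratio, up to $3M$, on every binary sequence, however easy that sequence is to predict. The linear regret that \cite{PKM} finds for RR is shared by all such policies.

\subsection{Regret Analysis}

Our main result says how much regret is saved by relaxing the guarantee. Define
\[
\Gamma(T,\varepsilon,B)=\min\Bigg\{T,\ \sqrt{MT\log\Big(e+\frac{\sqrt{MT}}{\varepsilon T+B}\Big)}\Bigg\},
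\]
with $\Gamma(T,0,0)=T$.

\begin{theorem}[Adversarial Arrivals]\label{thm:tradeoff}
Under Assumption~\ref{as:main}, there are $k_0,k_1,k_2>0$, depending only on $c$ and $\kappa$, such that the following hold for all $\varepsilon,B\ge0$.
\begin{enumerate}[(a)]
\item Every $(\sigma^\star+\varepsilon,B)$-competitive policy has $\mathcal R_A(T)\ge k_1\Gamma(T,\varepsilon,B)$ for all $T\ge k_0M$.
\item Every horizon-aware $(\sigma^\star+\varepsilon,B)$-competitive policy with horizon $T\ge k_0M$ has $\mathcal R_A(T)\ge k_1\Gamma(T,\varepsilon,B+M)$.
\item BM is $(\sigma^\star+\varepsilon,B)$-competitive and has $\mathcal R_A(T)\le k_2\Gamma(T,\varepsilon,B)$ for all $T\ge M$.
\end{enumerate}
\end{theorem}

The two relaxations act only through $\varepsilon T+B$. No additive constant makes the ratio $\sigma^\star$ compatible with the $\OO(\sqrt T)$ regret of FTPL, even if $T$ is known. On the other hand, the conflict is confined to ratios close to $\sigma^\star$: the regret of BM is $\OO(\sqrt{MT})$ once $T\ge\max\{M,M/\varepsilon^2\}$. This positive statement has a counterpart for partial hosting.

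\begin{corollary}[Partial Hosting]\label{cor:levels}
Fix $c$, $\kappa$, $g$ and any $K\ge2$ levels. For all large enough $M$, there is a policy with $\sigma_A(T)\le2$ and $\mathcal R_A(T)=\OO(\sqrt{MT})$ for every $T$. The hidden constant depends only on the fixed parameters.
\end{corollary}

So regret $\OO(\sqrt T)$ does not require a ratio that grows with $M$. Small stochastic regret does.

\begin{theorem}[Stochastic Arrivals]\label{thm:stoch}
Let the arrivals be i.i.d.\ with mean $\mu$. Suppose that $\mu_i$ has a unique minimizer $i^\star$, let $\Delta=\min_{i\ne i^\star}(\mu_i-\mu_{i^\star})$, and let $T\ge2M/\Delta$.
\begin{enumerate}[(a)]
\item Let $K\ge2$ and $\alpha_{i^\star}>0$. Every policy, horizon-aware or not, with $\sigma_A(T)\le\alpha_{i^\star}M/2$ satisfies
\[
\sigma_A(T)\,\mathcal R_S(T)\ge\frac{\Delta\alpha_{i^\star}^2}{16\mu}\,M.
\]
\item Under Assumption~\ref{as:main}, if $\max\{\kappa,\kappa^2\log(2M)/(8\Delta)\}\le h\le M$, then TH has $\sigma_A(T)\le4\kappa M/(ch)$ and $\mathcal R_S(T)\le5h$.
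\end{enumerate}
\end{theorem}

By part (a), a policy whose stochastic regret at these horizons is polylogarithmic in $M$ can improve on the $\OO(M)$ ratio of W-FTPL by at most a polylogarithmic factor. By part (b), for two levels and fixed $\mu>c$, the product bound has the right order for regrets ranging from order $\log M$ to order $M$.

\begin{remark}
We do not determine the optimal ratio for $K\ge3$, nor whether it forces linear regret. We also claim no bounded stochastic regret for BM and no sublinear adversarial regret for TH.
\end{remark}

\section{Proof of theorems}

In the proofs of Theorems~\ref{thm:ratio} and~\ref{thm:tradeoff}, policies are fractional and sequences are binary, as Lemma~\ref{lem:reduce} permits. Expectations are under $\Prob$ unless indicated, and $\mathcal F_t$ denotes the history of the first $t$ slots. By \eqref{eq:P}, the variables
\begin{equation}\label{eq:xi}
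\xi_t=(M+\kappa)y_t-c-My_{t-1}=r_t-c+M(y_t-y_{t-1})
\end{equation}
are martingale differences. Summing them gives
\begin{equation}\label{eq:R}
R_T=cT+\sum_{t\le T}\xi_t-My_T.
\end{equation}

\subsection{Proof of Theorem \ref{thm:ratio}(a)}

We express both the online cost and $\sigma^\star\OPT$ as bets on $\xi_t$.

\begin{lemma}\label{lem:cost}
Let $D_t=(x_t-x_{t-1})^+-y_{t-1}(x_t-x_{t-1})$. Then
\begin{equation}\label{eq:cost}
C_T=R_T-\sum_{t\le T}x_t\xi_t+Mx_Ty_T+M\sum_{t\le T}D_t.
\end{equation}
Moreover $D_t\ge0$, with equality for all $t$ if $x$ never decreases after a busy slot and never increases after an idle slot or at $t=1$.
\end{lemma}

\begin{proof}
We have $C_T=R_T+\sum x_t(c-r_t)+M\sum(x_t-x_{t-1})^+$. Substitute $c-r_t=-\xi_t+M(y_t-y_{t-1})$ and use
\[
\sum_{t\le T} x_t(y_t-y_{t-1})=x_Ty_T-\sum_{t\le T} y_{t-1}(x_t-x_{t-1}).
\]
Finally, $D_t$ equals $(x_t-x_{t-1})^+$ if $y_{t-1}=0$ and $(x_{t-1}-x_t)^+$ if $y_{t-1}=1$.
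\end{proof}

\begin{lemma}\label{lem:gamma}
We have $0<\gamma<c$, and $\sigma^\star$ satisfies the bounds and the formula in Theorem~\ref{thm:ratio}(a). In particular, $1<\sigma^\star\le4$.
\end{lemma}

\begin{proof}
Run the chain in stationarity, where $\Prob(y_t=1)=c/\kappa$. Let $\ell_t=(c-r_t-w_{t-1})^+$ and $v_t=w_t+My_t$. By \eqref{eq:w} and \eqref{eq:xi},
\[
v_t+o_t-\ell_t=v_{t-1}+\xi_t.
\]
Taking means gives $\E\ell_t=\gamma$. If $o_t>0$ then $v_t=2M$, and if $\ell_t>0$ then $v_t=0$. Also
\[
\E[\xi_t^2\mid y_{t-1}]=(c+My_{t-1})(a+M(1-y_{t-1})).
\]
Taking second moments therefore gives
\begin{equation}\label{eq:second}
4M\gamma+\E[o_t^2+\ell_t^2]=\E\xi_t^2=\frac{ac}\kappa(2M+\kappa).
\end{equation}
Since $o_t\le a$ and $\ell_t\le c$, we have $0\le\E[o_t^2+\ell_t^2]\le\kappa\gamma$. Hence
\[
\frac a{2\kappa}\le\frac\gamma c\le\frac a{2\kappa}+\frac a{4M}.
\]
The bounds on $\sigma^\star=1/(1-\gamma/c)$ follow, because $1/(p-d)\le1/p+8d$ when $p\ge1/2$ and $0\le d\le1/4$. If $\kappa=2c$ and $M/c$ is an integer, then $o_t,\ell_t\in\{0,c\}$ in stationarity. In that case \eqref{eq:second} reads $(4M+2c)\gamma=c(M+c)$, which gives the formula.
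\end{proof}

\begin{lemma}\label{lem:mono}
The function $q$ is nondecreasing.
\end{lemma}

\begin{proof}
Let $G_n(w;r)$ be the total overflow in $n$ slots when \eqref{eq:w} starts at $w$. It is continuous and piecewise linear in $w$.

Fix $w<M$ and compare the starting points $w$ and $w+\zeta$ for small $\zeta>0$. Neither trajectory is clipped until the walk $w+R_t-ct$ leaves $[0,M)$. At that time they merge. Their overflows differ by $\zeta$ if the exit is upward, and are equal if it is downward. So the right derivative of $G_n(\cdot;r)$ at $w$ is the indicator that the first exit occurs within $n$ slots and is upward. This indicator is nondecreasing in $r$. Hence $G_n(w;r)-G_n(w;r')$ is nondecreasing in $w$ whenever $r\ge r'$ coordinatewise.

Let $r^1$ and $r^0$ follow \eqref{eq:P} conditioned on $y_1=1$ and $y_1=0$, respectively. The probability in \eqref{eq:P} increases with $y_{t-1}$, so they can be coupled with $r^1\ge r^0$. The lemma now follows from
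\[
(M+\kappa)q(w)=\lim_{n\to\infty}\E\big[G_n(w;r^1)-G_n(w;r^0)\big].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:F}
The function $F$ is nondecreasing and satisfies
\[
F(0)=0,\qquad F(M)\le1-\frac c{\kappa+c},\qquad M\big(F(w^\uparrow)-F(w)\big)\le4\kappa.
\]
Let $\Phi(w)=c\sum_{j\ge0}F((w-jc)^+)$. Then $0\le\Phi\le2M$, and on every binary sequence
\begin{equation}\label{eq:rep}
\sigma^\star\OPT_T=R_T-\sum_{t\le T}x_t^\star\xi_t+\Phi(w_T)+My_TF(w_T).
\end{equation}
\end{lemma}

\begin{proof}
The definition gives $F(0)=0$, and Lemma~\ref{lem:mono} gives monotonicity. Consider a transition from an arbitrary state $(w_{t-1},y_{t-1})=(w,y)$. By the definition of $q$,
\[
o_t+V(w_t,y_t)=V(w^\downarrow,0)+(M+\kappa)q(w)y_t.
\]
By the definition of $V$, the left side has conditional mean $V(w,y)+\gamma$. Therefore
\begin{equation}\label{eq:poisson}
V(w,y)+\gamma=V(w^\downarrow,0)+(c+My)q(w).
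\end{equation}
Subtracting the two equations gives
\[
o_t=\gamma+q(w)\xi_t-V(w_t,y_t)+V(w,y).
\]
At the state $(0,0)$, \eqref{eq:poisson} says $\gamma=cq(0)$, so $\sigma^\star=1/(1-q(0))$. By \eqref{eq:xi} we may write $\gamma=q(0)(r_t-\xi_t+M(y_t-y))$. With $\Psi(w,y)=\sigma^\star(V(w,y)-V(0,0)-q(0)My)$, we obtain
\begin{equation}\label{eq:step}
\sigma^\star(r_t-o_t)=r_t-F(w)\xi_t+\Psi(w_t,y_t)-\Psi(w,y).
\end{equation}
Equation \eqref{eq:poisson} also gives $\Psi(w,y)=\Psi(w^\downarrow,0)+(c+My)F(w)$. Since $\Psi(0,0)=0$, iterating yields $\Psi(w,y)=\Phi(w)+MyF(w)$. Summing \eqref{eq:step} and using Lemma~\ref{lem:opt} proves \eqref{eq:rep}.

For $y=y_t=1$ we have $\xi_t=a$, and \eqref{eq:step} becomes
\[
\sigma^\star(\kappa-o(w))=\kappa-aF(w)+\Phi(w^\uparrow)-\Phi(w)+M\big(F(w^\uparrow)-F(w)\big).
\]
At $w=M$ this gives $1-F(M)=(\sigma^\star-1)c/a$, which is at least $c/(\kappa+c)$ by Lemma~\ref{lem:gamma}. For general $w$, since $\Phi$ is nondecreasing, it gives $M(F(w^\uparrow)-F(w))\le(\sigma^\star-1)\kappa+a\le4\kappa$. Finally, $0\le\Phi\le cn_0\le2M$.
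\end{proof}

For any policy $x$, define
\[
N_T=\sum_{t\le T}(x_t-x_t^\star)\xi_t-M\sum_{t\le T}D_t.
\]
Subtracting \eqref{eq:cost} from \eqref{eq:rep} gives
\begin{equation}\label{eq:slack}
\sigma^\star\OPT_T-C_T=N_T+\Phi(w_T)+My_T\big(F(w_T)-x_T\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:ratio}(a)]
Take $x=x^\star$. Since $F$ is nondecreasing and $F(0)=0$, every $D_t$ is zero, so $N_T=0$. If $y_T=1$, then $F(w_T)\ge F(w_{T-1})=x_T$. Hence the right side of \eqref{eq:slack} is nonnegative. Lemma~\ref{lem:gamma} gives the remaining claims.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ratio}(b) and (c)}

For every policy, $N$ is a $\Prob$-supermartingale with bounded increments and $N_0=0$. We show that a competitive guarantee bounds it from below.

\begin{lemma}\label{lem:stop}
For each $T\ge0$ there is a stopping time $\tau>T$ such that $R_\tau\ge1$, $\E[\tau-T\mid\mathcal F_T]\le k_3M$, and, for every policy,
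\begin{equation}\label{eq:stop}
N_T\ge\E[\sigma^\star\OPT_\tau-C_\tau\mid\mathcal F_T].
\end{equation}
Here $k_3$ depends only on $c$ and $\kappa$.
\end{lemma}

\begin{proof}
Wait for the first busy slot after $T$, and let $\tau$ be the first later time with $w_\tau=0$. The first wait has mean at most $(M+\kappa)/c$. After a busy slot, an idle slot occurs in mean time $(M+\kappa)/a$. The following $n_0-1$ slots are then all idle with probability at least $(1-c/(M+\kappa))^{M/c}\ge1/e$, in which case $w$ reaches $0$. Otherwise the attempt starts again from a busy slot. Thus
\[
\E[\tau-T\mid\mathcal F_T]\le\frac{M+\kappa}c+e\Big(\frac{M+\kappa}a+n_0\Big)\le k_3M.
\]
Since $w_\tau=0$ forces $y_\tau=0$, \eqref{eq:slack} gives $N_\tau=\sigma^\star\OPT_\tau-C_\tau$. Optional stopping proves \eqref{eq:stop}.
\end{proof}

Every finite binary sequence has positive probability, and $\OPT_\tau\le\kappa\tau$. So for $\varepsilon,B\ge0$, a $(\sigma^\star+\varepsilon,B)$-competitive policy satisfies
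\begin{equation}\label{eq:budget}
N_T\ge-\big(\varepsilon\kappa(T+k_3M)+B\big)\quad\text{on every binary sequence.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:ratio}(b)]
Suppose that a policy is $(\sigma,B)$-competitive with $\sigma<\sigma^\star$. By \eqref{eq:stop}, Lemma~\ref{lem:opt} and \eqref{eq:R},
\[
0\ge\E N_T\ge(\sigma^\star-\sigma)\,\E\,\OPT_\tau-B\ge(\sigma^\star-\sigma)\frac c\kappa(cT-M)-B.
\]
This fails for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}(c)]
By \eqref{eq:budget}, $N_T\ge0$. Since $\E N_T\le0$, we get $N_T=0$ for all $T$ and all binary sequences. Hence $(x_t-x_t^\star)\xi_t=MD_t$ for both values of $y_t$. Only $\xi_t$ depends on $y_t$, so $x_t=x_t^\star$. The cost bound follows from \eqref{eq:slack} and $\Phi\le2M$.

Next, \eqref{eq:rep} for a single busy slot reads $\sigma^\star\kappa=\kappa+\Phi(a)+MF(a)$. If $F(a)=0$ then $\Phi(a)=0$, contradicting $\sigma^\star>1$. So $F(a)>0$.

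Now let the arrivals be i.i.d., with each slot busy with probability $p=\mu/\kappa$. The expected rent and service cost of a slot is at least $\min\{\mu,c\}$. Divide time into frames of $n_0+2$ slots. If a frame starts with $n_0$ idle slots and then a busy one, its last slot incurs fetch cost $MF(a)$. Therefore
\[
\mathcal R_S(T)\ge MF(a)\,p(1-p)^{n_0}\Big\lfloor\frac T{n_0+2}\Big\rfloor-M.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:tradeoff}(a) and (b)}

WF never hosts with probability close to one, so it performs poorly when the arrival rate is slightly above $c$. To do better there, a policy must make $N_T$ large. A lower bound on $N_T$ limits how often this can happen.

For $|\delta|\le m/2$, let $\Q_\delta$ be the law of the first $T$ slots when $c$ is replaced by $c+\delta$ in \eqref{eq:P}.

\begin{lemma}\label{lem:tilt}
Under $\Q_\delta$, each $\xi_t$ has conditional mean $\delta$ and conditional variance at most $2\kappa M$. Also $\KL(\Q_\delta\|\Prob)\le\delta^2T/(mM)$.
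\end{lemma}

\begin{proof}
Let $p$ and $p'$ be the conditional probabilities of a busy slot under $\Prob$ and $\Q_\delta$. The mean is $(M+\kappa)(p'-p)=\delta$. Since $\min\{p',1-p'\}\le\kappa/(M+\kappa)$, the variance $(M+\kappa)^2p'(1-p')$ is at most $2\kappa M$. The divergence of one step is at most
\[
\frac{(p'-p)^2}{p(1-p)}=\frac{\delta^2}{(c+My_{t-1})(a+M(1-y_{t-1}))}\le\frac{\delta^2}{mM},
\]
and the chain rule finishes the proof.
\end{proof}

\begin{lemma}\label{lem:lower}
There is $k_0\ge1$, depending only on $c$ and $\kappa$, with the following property. If $T\ge k_0M$, $b\ge0$, and $N_T\ge-b$ on every binary sequence, then $\mathcal R_A(T)=\Omega(\Gamma(T,0,b))$.
\end{lemma}

\begin{proof}
Let $s=\sqrt{MT}$. Recall that $\STAT=\min\{R_T,cT+M\}$.

\emph{Step 1: every policy has regret $\Omega(s)$.} By \eqref{eq:cost} and \eqref{eq:R}, on every binary sequence,
\[
\mathcal R_A(T)\ge-\sum_t x_t\xi_t\qquad\text{and}\qquad\mathcal R_A(T)\ge\sum_t(1-x_t)\xi_t-2M.
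\]
Take $\delta=\sqrt{mM/(8T)}$, which is at most $m/2$ if $k_0\ge1/(2m)$. By Lemma~\ref{lem:tilt} and Pinsker's inequality, $\Q_\delta$ and $\Q_{-\delta}$ are each within $1/4$ of $\Prob$ in total variation. Average the first inequality under $\Q_{-\delta}$ and the second under $\Q_\delta$, and add:
\[
2\mathcal R_A(T)\ge\delta\sum_t\big(1-\E_{\Q_\delta}x_t+\E_{\Q_{-\delta}}x_t\big)-2M\ge\frac{\delta T}2-2M.
\]
For $k_0$ large enough, this is $\Omega(s)$.

\emph{Step 2: the logarithmic factor.} Let $\Lambda=\log(1+s/b)$, with $\Lambda=\infty$ if $b=0$. If $\Lambda<4\log2$, Step 1 proves the lemma. Otherwise, take
\[
\delta=\min\Big\{\frac m2,\sqrt{\frac{mM\Lambda}{4T}}\Big\},\qquad X=\sum_{t\le T}(1-x_t^\star)\xi_t.
\]
By \eqref{eq:cost}, \eqref{eq:R} and the definition of $N_T$, on every binary sequence,
\begin{equation}\label{eq:XN}
\mathcal R_A(T)\ge C_T-cT-M\ge X-N_T-2M.
\end{equation}
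By Lemma~\ref{lem:F}, $1-x_t^\star\in[c/(\kappa+c),1]$. By Lemma~\ref{lem:tilt}, the sum $\sum_t(1-x_t^\star)(\xi_t-\delta)$ has mean zero and variance at most $2\kappa s^2$ under $\Q_\delta$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Q_\delta\Big(X\ge\frac{c\,\delta T}{\kappa+c}-\sqrt{8\kappa}\,s\Big)\ge\frac34.
\end{equation}

Let $\mathcal E=\{N_T\ge s\}$. The variable $N_T+b$ is nonnegative with $\Prob$-mean at most $b$, so $\Prob(\mathcal E)\le b/(b+s)=e^{-\Lambda}$. If $b=0$, then $\mathcal E$ is empty. Otherwise, the data-processing inequality gives
\[
\frac\Lambda4\ge\KL(\Q_\delta\|\Prob)\ge\Q_\delta(\mathcal E)\Lambda-\log2,
\]
and so $\Q_\delta(\mathcal E)\le1/2$. In both cases, some sequence lies in the event in \eqref{eq:cheb} and outside $\mathcal E$. Applying \eqref{eq:XN} to it and using $M\le s$, we get
\[
\mathcal R_A(T)+(3+\sqrt{8\kappa})\,s\ge\frac{c\,\delta T}{\kappa+c}=\Omega\big(\min\{T,s\sqrt\Lambda\}\big).
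\]
By Step 1, the left side is $\OO(\mathcal R_A(T))$. Since $\log(e+s/b)\le1+\Lambda\le2\Lambda$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}(a) and (b)]
Multiplying $b$ by a constant changes $\Gamma(T,0,b)$ by at most a constant factor, and $\Gamma(T,0,\varepsilon T+B)=\Gamma(T,\varepsilon,B)$. So part (a) follows from \eqref{eq:budget} and Lemma~\ref{lem:lower}.

For part (b), the guarantee at time $T$ and \eqref{eq:slack} give $N_T\ge-(\varepsilon\kappa T+B+3M)$ on every nonzero binary sequence. On the zero sequence, $N_T=-C_T$. Making the last slot busy does not lower $C_T$, so there $C_T\le(\sigma^\star+\varepsilon)\kappa+B$. Lemma~\ref{lem:lower} therefore applies with $b=\varepsilon\kappa T+B+4M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tradeoff}(c)}

We use the following bound from \cite{zink}. On $[0,1]$, with gradients bounded by $\kappa$ and nonincreasing step sizes, projected gradient descent has regret at most $1/(2\eta_T)+(\kappa^2/2)\sum_{t\le T}\eta_t$. The fetch cost of $x^\circ$ is at most $M\kappa\sum_{t\le T}\eta_t$, and $\sum_{t\le T}\eta_t\le2\sqrt{T/M}$. Hence
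\begin{equation}\label{eq:ogd}
A_T^\circ\le\STAT(T,r)+\OO(\sqrt{MT})\qquad\text{for }T\ge M.
\end{equation}

In one slot, $x^\circ$ pays at most $2\kappa$, and $x^\star$ pays at most $5\kappa$ by Lemma~\ref{lem:F}. So $|f_t|\le5\kappa\le5M$. The cost of WF is at most $10M$ before epoch $0$ and at most $2H_k$ within epoch $k$. In particular, $\sum f_t^+\le2H_k$ over epoch $k$.

Set $u_0=0$. The mixture satisfies
\[
(x_t-x_{t-1})^+\le(1-u_t)(x^\star_t-x^\star_{t-1})^++u_t(x^\circ_t-x^\circ_{t-1})^++|u_t-u_{t-1}|.
\]
Also $\sum_{t\le T}|u_t-u_{t-1}|\le2\sum_{t\le T}(u_t-u_{t-1})^+$. Rent and service costs are affine in $x_t$, so
\begin{equation}\label{eq:mix}
C_T\le A_T-\sum_kY_k,\qquad Y_k=\sum_{t\in I_k}\big(u_tf_t-2M(u_t-u_{t-1})^+\big),
\end{equation}
where $I_k$ is the part of epoch $k$ up to time $T$.

\begin{lemma}\label{lem:epoch}
For each $k$, we have $Y_k\ge-b_k$ and $\sum_{t\in I_k}f_t-Y_k\le27s_k\sqrt{\Lambda_k}$.
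\end{lemma}

\begin{proof}
We drop the index $k$ and take all sums over $I_k$. If the epoch is not active, then $Y=0$ and $\sum f_t\le2s^2/M\le20s\sqrt\Lambda$.

Suppose that it is active. Let $\hat f_t=f_t-2M\lambda f_t^+$, so that $|\hat f_t|\le|f_t|$ and $|\lambda\hat f_t|\le1/2$. The initial weight is $\bar u=\lambda b/2=\sqrt\Lambda e^{-\Lambda}/2$. Since $\Lambda\ge\log8$, we have $\bar u\le1$ and $\log(1/\bar u)\le2\Lambda$. In this proof, $u_{t+1}$ denotes $\min\{1,u_t(1+\lambda\hat f_t)\}$ also for the last slot of $I_k$.

Since $(u_{t+1}-u_t)^+\le\lambda u_tf_t^+$ and $2M\bar u\le b/10$,
\begin{equation}\label{eq:Y}
Y\ge\sum u_t\hat f_t-b/10.
\end{equation}
Summing $\lambda u_t\hat f_t\ge u_{t+1}-u_t$ gives $\sum u_t\hat f_t\ge-\bar u/\lambda=-b/2$. This proves the first claim. It also proves the second when $\sum f_t\le0$, as $b\le s$.

Assume now that $\sum f_t>0$, so that $\sum|f_t|\le2\sum f_t^+\le4H$. The function $\psi(u)=u-\log u$ is minimized at $u=1$, so truncating at $1$ does not increase it. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
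\[
\psi(u_{t+1})-\psi(u_t)\le-\lambda(1-u_t)\hat f_t+\lambda^2\hat f_t^2.
\]
Summing, and using $\psi(\bar u)-1\le\log(1/\bar u)$ and $\hat f_t^2\le5M|f_t|$, gives
\[
\sum(1-u_t)\hat f_t\le\frac{2\Lambda}\lambda+20\lambda MH.
\]
Together with \eqref{eq:Y}, this yields
\[
\sum f_t-Y\le\sum(1-u_t)\hat f_t+2M\lambda\sum f_t^++b\le\frac{2\Lambda}\lambda+24\lambda s^2+b\le27s\sqrt\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}(c)]
Sums over $k$ run over the epochs begun by time $T$. These satisfy $H_k\le A_T\le\min\{4\OPT_T,5\kappa T\}$.

\emph{Competitive ratio.} We have $\sum_kH_k\le8\OPT_T$. The $s_k$ grow geometrically with ratio $\sqrt2$, so
\[
\sum_k\min\{s_k,B^2/s_k\}\le\frac{2B}{1-2^{-1/2}}\le7B.
\]
Hence $\sum_kb_k\le\varepsilon\OPT_T+B$. By \eqref{eq:mix}, Lemma~\ref{lem:epoch} and Theorem~\ref{thm:ratio}(a),
\[
C_T\le A_T+\sum_kb_k\le(\sigma^\star+\varepsilon)\OPT_T+B.
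\]

\emph{Regret.} Let $T\ge M$, $s=\sqrt{MT}$ and $\theta_k=s_k/s\le\sqrt{5\kappa}$. First, $C_T\le A_T+\sum_ks_k=\OO(T)$. This gives the first term of $\Gamma$ and settles the case $\varepsilon=B=0$.

Otherwise let $z=s/(\varepsilon T+B)$ and $\Lambda=\log(e+z)$. Since $1/z=\varepsilon s/M+B/s$, one of these two terms is at least $1/(2z)$. Therefore
\[
\frac{8b_k}{s_k}=\min\Big\{1,\frac{\varepsilon s_k}M+\frac{B^2}{s_k^2}\Big\}\ge\min\Big\{1,\frac{\theta_k}{2z},\frac1{20\kappa z^2}\Big\},
\]
and so $\Lambda_k=\OO(\Lambda+|\log\theta_k|)$. The $\theta_k$ belong to a geometric sequence and are at most $\sqrt{5\kappa}$, so $\sum_ks_k\sqrt{\Lambda_k}=\OO(s\sqrt\Lambda)$. By \eqref{eq:mix} and Lemma~\ref{lem:epoch},
\[
C_T-A_T^\circ\le10M+27\sum_ks_k\sqrt{\Lambda_k}=\OO(s\sqrt\Lambda).
\]
Adding \eqref{eq:ogd} completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:levels}}

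\begin{proof}
Let $\bar g$ be the lower convex envelope of the points $(\alpha_i,g(\alpha_i))$, with vertices at $0=\beta_0<\dots<\beta_J=1$. Put $\omega_j=\beta_j-\beta_{j-1}$ and $\nu_j=g(\beta_{j-1})-g(\beta_j)>0$. \emph{Layer} $j$ is the two-level problem with rent $c_j=c\omega_j/\nu_j$ and fetch cost $M_j=M\omega_j/\nu_j$. By convexity, $c_j$ increases with $j$. With $\chi_j(z)=\min\{1,(z-\beta_{j-1})^+/\omega_j\}$, we have $z=\sum_j\omega_j\chi_j(z)$ and
\begin{equation}\label{eq:hull}
\bar g(z)=\sum_j\nu_j(1-\chi_j(z))=\min_{\substack{x\in[0,1]^J\\ \sum_j\omega_jx^j=z}}\ \sum_j\nu_j(1-x^j).
\end{equation}

A schedule $(\rho_t)$ costs at least the $\nu_j$-weighted sum of the costs of the fractional schedules $(\chi_j(\rho_t))$ in the layers. Indeed, $g\ge\bar g$ and all the $\chi_j$ are nondecreasing. A fractional schedule has the average cost of its threshold roundings (see the proof of Lemma~\ref{lem:reduce}). Hence
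\begin{equation}\label{eq:layers}
\OPT\ge\sum_j\nu_j\OPT^{(j)},\qquad\STAT\ge\sum_j\nu_j\STAT^{(j)}.
\end{equation}

In a layer with $c_j\ge\kappa$, never host; this is offline optimal. In every other layer, run BM with $B=0$ and $\varepsilon=c_1/(\kappa+c_1)$. For large $M$ we have $M_j\ge\kappa$, and the ratio of the layer is at most
\[
\frac{2\kappa}{\kappa+c_1}+\frac{2\kappa}{M_j}+\varepsilon\le2.
\]
Its regret is $\OO(\sqrt{MT})$. This follows from Theorem~\ref{thm:tradeoff}(c) when $T\ge M_j$, and from the cost bound $2\kappa T$ when $T<M_j$.

Let $x_t^j$ be the hosting probability in layer $j$, and let $z_t=\sum_j\omega_jx_t^j$. Draw a single uniform $U\in[0,1]$ and host $\rho_t=\sum_j\omega_j\mathbf 1\{U<\chi_j(z_t)\}$, which is one of the levels $\beta_j$. Then $\E\rho_t=z_t$, $\E g(\rho_t)=\bar g(z_t)$, and
\[
\E(\rho_t-\rho_{t-1})^+=(z_t-z_{t-1})^+\le\sum_j\omega_j(x^j_t-x^j_{t-1})^+.
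\]
By \eqref{eq:hull}, the expected cost is at most the $\nu_j$-weighted sum of the layer costs. Comparing with \eqref{eq:layers} proves both bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stoch}}

Here expectations are over the i.i.d.\ arrivals and the policy's randomness.

\begin{proof}[Proof of Theorem \ref{thm:stoch}(a)]
Write $\alpha=\alpha_{i^\star}$, $\sigma=\sigma_A(T)\ge1$ and $d_t=\E(\alpha-\rho_t)^+$. Since $\rho_t$ is independent of $r_t$, the expected rent and service cost in slot $t$ is at least $\mu_{i^\star}+\Delta d_t$. For each $t$, the total expected fetch cost is at least $M\E\rho_t\ge M(\alpha-d_t)$. Averaging the latter bound over $t$ gives
\[
\mathcal R_S(T)\ge\Big(\Delta-\frac MT\Big)\sum_{t\le T}d_t\ge\frac\Delta2\sum_{t\le T}d_t.
\]

Extend any prefix $r_1,\dots,r_{t-1}$ by one request in slot $t$ and none afterwards. The offline cost of this sequence is at most $R_{t-1}+1$, so
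\[
M\,\E[\rho_t\mid r_1,\dots,r_{t-1}]\le\sigma(R_{t-1}+1).
\]
Using $\sigma\le\alpha M/2$, we obtain $d_t\ge(\alpha/2-\sigma\mu(t-1)/M)^+$. Since $i^\star\ne1$, we have $\Delta\le\mu_1=\mu$. So $T\ge2M/\mu$, and this lower bound vanishes for $t>T$. Comparing the sum with an integral gives $\sum_{t\le T}d_t\ge\alpha^2M/(8\sigma\mu)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stoch}(b)]
Let $n$ be the number of fetches. Before each fetch, $S$ rises from at most $0$ to at least $h$, so $n\le R_T/h$. A hosting period starts with $S<h+a$ and ends with $S>-c$. Its rent therefore exceeds its number of requests by at most $h+\kappa$. So the total cost is at most
\[
R_T+n(M+h+\kappa)\le4MR_T/h,
\]
and Lemma~\ref{lem:opt} gives the ratio.

For two levels, $\Delta=|\mu-c|$. Let $\theta=8\Delta/\kappa^2$. By Hoeffding's lemma, $e^{-\theta S_t}$ is a supermartingale if $\mu>c$, and $e^{\theta S_t}$ is one if $\mu<c$. So after any stopping time, the probability that $S$ ever moves a distance $h$ against its drift is at most $p=e^{-\theta h}\le1/(2M)$. By Wald's identity, each period spent at the suboptimal level has mean length at most $(h+\kappa)/\Delta$. It thus adds at most $h+\kappa$ to the expected rent and service cost.

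If $\mu>c$, the expected numbers of such periods and of fetches are each at most $1/(1-p)$. The benchmark is $cT+M$, which pays for one fetch. If $\mu<c$, both expected numbers are at most $p/(1-p)$, and the benchmark is $\mu T$. In both cases,
\[
\mathcal R_S(T)\le\frac{h+\kappa+Mp}{1-p}\le5h.\qedhere
\]
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
For (a), put $x_t=\E\rho_t$. The expected rent and service costs equal the fractional ones, and $\E(\rho_t-\rho_{t-1})^+\ge(x_t-x_{t-1})^+$ by Jensen's inequality.

For (b), draw a single uniform $U\in[0,1]$. The threshold rounding $\rho_t=\mathbf 1\{U<x_t\}$ has expected cost exactly $C_T$. On a general sequence $r$, run this policy on a binary sequence $\tilde r$, where independently $\tilde r_t=\kappa$ with probability $r_t/\kappa$. Since $\tilde r_t$ has mean $r_t$ and is independent of $\rho_t$, the expected cost on $r$ equals $\E\,C_T(\tilde r)$. Both benchmarks are minima of affine functions of the sequence, and hence concave. So $\E\,\OPT(T,\tilde r)\le\OPT(T,r)$ and $\E\,\STAT(T,\tilde r)\le\STAT(T,r)$, and the bounds carry over.
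\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
Let $W_t$ be the least cost of serving slots $1,\dots,t$ and having the service at the edge for slot $t+1$, including any fetch this needs. Then $\OPT_0=0$, $W_0=M$, and
\begin{align*}
\OPT_t&=\min\{\OPT_{t-1}+r_t,\ W_{t-1}+c\},\\
W_t&=\min\{\OPT_{t-1}+r_t+M,\ W_{t-1}+c\}.
\end{align*}
Suppose that $W_{t-1}=\OPT_{t-1}+M-w_{t-1}$, which holds for $t=1$. The first equation gives $\OPT_t=\OPT_{t-1}+r_t-o_t$. The second gives
\[
W_t=\OPT_{t-1}+r_t+M-(w_{t-1}+r_t-c)^+=\OPT_t+M-w_t.
\]
Induction proves the formula, and with it the upper bound. The lower bound holds because slot $t$ costs at least $\min\{r_t,c\}\ge cr_t/\kappa$.
\end{proof}

\end{document}
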